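# A SHORT PROOF OF THE REGRET BOUNDS FOR DIFFERENTIALLY PRIVATE MATROID BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chandak, Hu & Hegde (2023) introduced two $\varepsilon$-differentially private algorithms for matroid bandits: `DPUCB-MAT`, which uses upper confidence bounds, and `DPTS-MAT`, which uses Thompson Sampling. With $L$ base arms, rank $K$, gap $\Delta$ and horizon $n$, each has regret $O(L\ln(Kn)/\Delta+LK\ln(Kn)\min\{K,\log(Kn)\}/\varepsilon)$. We give one short proof for both algorithms, which recovers the full arm-dependent bounds. It rests on a single inequality that bounds the cost of a wrong choice by three error terms. Each error term, summed over the doubling phases of the algorithms, gives one term of the regret bound. The factor $\min\{K,\log(Kn)\}$ comes from adding up the same costs in two orders. No earlier bandit analysis is used as a black box.

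## 1 Introduction

We revisit the analysis of private learning in stochastic matroid bandits (Kveton et al., 2014). Here a learner repeatedly plays a basis of a known matroid, sees the random weights of the $K$ base arms in it, and competes with the basis of largest mean weight. When the weights are feedback from users, the sequence of played bases should reveal little about any one round.

Chandak et al. (2023) showed that a UCB algorithm and a Thompson Sampling algorithm can both meet this requirement with small regret. Their analysis splits the problem into $K$ ordinary bandit problems. It studies every pair of a sub-optimal and an optimal arm with its own thresholds, and then merges the results by telescoping. We show that the splitting, the thresholds and the merging can all be dropped.

Our contributions are the following.

1. We prove the privacy and regret guarantees of Chandak et al. (2023, Theorems 1–4) for the unmodified algorithms, with a self-contained argument common to both.
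2. We bound the regret of `DPUCB-MAT` by a union bound and geometric series. One count gives both branches of $\min\{K,\log(Kn)\}$.
3. We reduce the extra work for `DPTS-MAT` to one short lemma. It concerns a single optimal arm and involves no gap.

## 2 Differentially Private Matroid Bandits

We fix the notation for the learning problem and then recall the privacy requirement.

### 2.1 Matroid Bandits

Let $(E,\mathcal I)$ be a matroid of rank $K$ on $L$ base arms. Subsets of independent sets are independent. By the augmentation property, an independent set can be completed to a basis using arms of any given basis.

The weight vectors $w_0,w_1,\ldots\in[0,1]^E$ are i.i.d. with mean $\bar w$, and $w_0$ is given to the learner for initialization. In round $t\ge1$, the learner picks a basis $A^t$ and then sees $w_t(e)$ for $e\in A^t$. Fix a basis $A^*=\{a_1^*,\ldots,a_K^*\}$ of maximum mean weight. The regret is

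$$R_n=\sum_{t=1}^n\mathbb E\Big[\sum_{a\in A^*}\bar w(a)-\sum_{e\in A^t}\bar w(e)\Big].$$

For $e\notin A^*$ and $k\in[K]$, put $\Delta_{e,k}=\bar w(a_k^*)-\bar w(e)$. The bounds depend on the smallest positive gaps

$$\Delta_{e,\min}=\min_{k:\,\Delta_{e,k}>0}\Delta_{e,k},\qquad \Delta_{\min,k}=\min_{e\notin A^*:\,\Delta_{e,k}>0}\Delta_{e,k}.$$

Let $E_+$ and $\mathcal K_+$ be the sets of $e\notin A^*$ and of $k\in[K]$, respectively, for which these minima range over a nonempty set.

> **Algorithm 1 (Greedy).** Given indices $\theta\in\mathbb R^E$, scan the arms in decreasing order of index, breaking ties in a fixed order. Keep an arm if the kept set remains independent. Output the kept set.

Ties have probability zero in the algorithms below, so the tie-breaking rule is immaterial.

### 2.2 Differential Privacy

Two sequences $\mathbf W=(w_1,\ldots,w_t)$ and $\mathbf W'=(w'_1,\ldots,w'_t)$ are *neighbours* if they agree outside one round.

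**Definition 1.** An algorithm is $\varepsilon$-differentially private if, for every $t$, all neighbours $\mathbf W,\mathbf W'$ and every set $\mathcal D$ of decision sequences,

$$\mathbb P_{\mathbf W}\{(A^1,\ldots,A^t)\in\mathcal D\}\le \exp(\varepsilon)\,\mathbb P_{\mathbf W'}\{(A^1,\ldots,A^t)\in\mathcal D\}.$$

This is the definition used by Chandak et al. (2023). The initialization vector $w_0$ is the same on both sides.

## 3 Related Works

Kveton et al. (2014) analyzed UCB on matroids by pairing the played arms with the optimal arms. Such pairings are relatives of the exchange theorem of Brualdi (1969). Our Lemma 1 is a variant of their Lemma 1, and we include a short proof. Wang & Chen (2018) analyzed non-private Thompson Sampling on matroids with Beta priors.

Agrawal & Goyal (2017) controlled the time spent waiting for an optimal arm by the inverse probability that its sample is large. General forms of this idea appear in Kveton et al. (2019) and Lattimore & Szepesvári (2020, Theorem 36.2). Jin et al. (2021) showed that this inverse probability behaves better when the sampling variance exceeds the sub-Gaussian variance of the empirical mean. Our Lemma 2 uses both ideas. Bounding regret by a sum of confidence widths is also standard; see Russo & Van Roy (2014).

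Doubling phases with fresh observations were developed for private bandits by Sajed & Sheffet (2019), Hu et al. (2021), Azize & Basu (2022) and Hu & Hegde (2022). Chen et al. (2020) studied private combinatorial semi-bandits, and Tao et al. (2025) studied private matroid bandits for spanning trees.

The closest work is Chandak et al. (2023), to whom the algorithms and all four theorems are due. Theirs is the only earlier proof of these theorems that we know. Table 1 compares the two arguments.

**Table 1: Ingredients of the two regret analyses.**

| Part | Chandak et al. (2023) | This paper |
|---|---|---|
| Pairing | A permutation and its inverse | A counting argument (Lemma 1) |
| $1/\Delta_{e,\min}$ term | A threshold for each pair, imported private bandit bounds, telescoping | One geometric series |
| Privacy term | A three-case telescoping lemma and a second decomposition by gap scales | One sum, taken in two orders |
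| $1/\Delta_{\min,k}$ term | A ratio lemma conditioned on greedy prefixes, Lemma 2.13 of Agrawal & Goyal (2017), further thresholds and telescoping | Lemma 2 and the same geometric series |

## 4 Algorithms and Analysis

Put $\varepsilon_0=\varepsilon/K$ and $\ell_t=\ln(Kt)$. The letter $T$ always ranges over $1,2,4,\ldots$, and $\log$ has base 2. The $O(\cdot)$ notation hides only universal constants. We assume $Kn\ge2$, so that $\ell_n>0$.

Both algorithms move each arm through *phases* $T=1,2,4,\ldots$. In phase $T$, arm $e$ has a batch of $T$ observations with average $\hat w_{e,T}$, and its private estimate is

$$\tilde w_{e,T}=\hat w_{e,T}+\frac{Y_{e,T}}{\varepsilon_0T},$$

where the $Y_{e,T}$ are fresh $\mathrm{Lap}(1)$ variables. The batch for phase 1 is $w_0(e)$. After $2T$ plays in phase $T$, the arm enters phase $2T$, and those $2T$ observations become its batch. We write $T_e$ for the phase of $e$ at the start of the round under discussion. Thus

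$$\text{an arm is played at most }2T\text{ times in phase }T,\qquad\text{and}\qquad T_e\le t\text{ in round }t. \tag{1}$$

In round $t$, both algorithms play the output of Greedy on the indices

$$\theta_t(e)=\tilde w_{e,T_e}+\frac{3\ell_t}{\varepsilon_0T_e}+\frac{Z_t(e)}{\sqrt{T_e}}. \tag{2}$$

They differ only in the choice of $Z_t(e)$.

### 4.1 Differentially Private UCB for Matroid Bandits

> **Algorithm 2 (`DPUCB-MAT`).** Use (2) with $Z_t(e)=\sqrt{3\ell_t}$.

**Theorem 1.** Algorithm 2 is $\varepsilon$-differentially private.

*Proof.* Fix $w_0$ and the number of rounds. List the noisy sums $T\tilde w_{e,T}$, in the order they are computed, as $y=(y_1,y_2,\ldots)$. The entries computed before a round determine the basis played in that round. So $y$ alone determines all decisions, as well as the arm and the rounds that make up each batch.

For a fixed possible list $y$, let $s_j(\mathbf W)$ be the true sum of the $j$th batch. By the chain rule, the density of the list at $y$ is

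$$\prod_j\frac{\varepsilon_0}{2}\exp\big(-\varepsilon_0|y_j-s_j(\mathbf W)|\big).$$

One round contributes to at most $K$ batches, with one observation each. Passing to a neighbour therefore changes at most $K$ of the $s_j$, each by at most 1. The density changes by a factor of at most $\exp(K\varepsilon_0)=\exp(\varepsilon)$. Integrating over the lists whose decisions lie in $\mathcal D$ gives the claim. □

**Theorem 2.** Algorithm 2 satisfies

$$R_n\le\sum_{e\in E_+}O\left(\frac{\ln(Kn)}{\Delta_{e,\min}}+\frac{\min\{K,\log(Kn)\}\ln(Kn)}{\varepsilon/K}\right).$$

**Discussion.** The privacy term has a simple source. In phase $T$, privacy inflates an index by $O(\ell_n/(\varepsilon_0T))$, and there are at most $2T$ plays. Each phase of an arm thus costs $O(\ell_n/\varepsilon_0)$. The same bound holds for each optimal arm that it displaces. There are $O(\log(Kn))$ phases and $K$ optimal arms, which explains the minimum.

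### 4.2 Differentially Private Thompson Sampling for Matroid Bandits

> **Algorithm 3 (`DPTS-MAT`).** Use (2) with fresh independent samples $Z_t(e)\sim\mathcal N(0,1)$.

**Theorem 3.** Algorithm 3 is $\varepsilon$-differentially private.

*Proof.* The $Z_t(e)$ are independent of the data and of the Laplace noise. Fix their values, apply the proof of Theorem 1, and average. □

**Theorem 4.** Algorithm 3 satisfies

$$R_n\le\sum_{e\in E_+}O\left(\frac{\ln(Kn)}{\Delta_{e,\min}}+\frac{\min\{K,\log(Kn)\}\ln(Kn)}{\varepsilon/K}\right)+\sum_{k\in\mathcal K_+}O\left(\frac{\ln(Kn)}{\Delta_{\min,k}}\right).$$

**Discussion.** The last sum pays for samples of optimal arms that fall below their means. We charge such an arm only in rounds where any sample at or above its mean would have been selected. Whether a round has this property does not depend on the arm's own sample, which makes these rounds easy to count.

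### 4.3 Regret Decomposition

This section applies to both algorithms. The matroid enters only through the following lemma.

**Lemma 1.** Let $A$ be the output of Greedy on $\theta$. The arms $e\in A\setminus A^*$ can be paired bijectively with the arms $a\in A^*\setminus A$ so that every pair $(e,a)$ has the following property: if $\theta(a)$ is replaced by any number larger than $\theta(e)$, then Greedy selects $a$. In particular, $\theta(a)\le\theta(e)$.

*Proof.* List $A\setminus A^*$ as $e_1,\ldots,e_m$ in scanning order, and let $S_i$ be the kept set just before $e_i$ is scanned. Complete $S_i$ to a basis using arms of $A^*$. This basis has $i-1$ arms outside $A^*$, so it omits only $i-1$ arms of $A^*$. Hence at least $m-i+1$ of the $m$ arms $a\in A^*\setminus A$ satisfy $S_i\cup\{a\}\in\mathcal I$. Taking $i=m,\ldots,1$ in turn, we can therefore pair $e_i$ with such an arm $a$ that has not been used yet.

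Since $a$ was rejected, removing it from the scan changes no other decision. If we reinsert it anywhere ahead of $e_i$, the kept set at that point is a subset of $S_i$, so $a$ is selected. □

Apply Lemma 1 in every round. Call a pair $(e,a)$ of round $t\le n$ a *mistake* if its *cost* $g=\bar w(a)-\bar w(e)$ is positive. Then $R_n$ is at most the expected total cost of the mistakes. Each arm is in at most one mistake per round.

Call $a$ *open* in round $t$ if Greedy would select it whenever $\theta_t(a)$ is replaced by a number at least $\bar w(a)$. Openness depends only on the indices of the other arms. If a mistake has $\theta_t(e)<\bar w(a)$, then Lemma 1 shows that $a$ is open and that $\bar w(a)-\theta_t(e)\le\bar w(a)-\theta_t(a)$. Otherwise $\bar w(a)-\theta_t(e)\le0$. In both cases, writing $x_+=\max\{x,0\}$,

$$g\le\big(\theta_t(e)-\bar w(e)\big)+\big(\bar w(a)-\theta_t(a)\big)_+\,\mathbb 1\{a\text{ is open}\}. \tag{3}$$

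Next we bound the index errors. Put $X_{e,T}=\sqrt T\,(\hat w_{e,T}-\bar w(e))$. For any arm $e$ in phase $T$, equation (2) reads

$$\theta_t(e)-\bar w(e)=\frac{X_{e,T}+Z_t(e)}{\sqrt T}+\frac{Y_{e,T}+3\ell_t}{\varepsilon_0T}. \tag{4}$$

Call this arm *typical* in round $t$ if $|X_{e,T}|\le\sqrt{3\ell_t}$, $|Y_{e,T}|\le3\ell_t$ and $|Z_t(e)|\le\sqrt{6\ell_t}$. Since $\sqrt3+\sqrt6<5$, a typical arm satisfies

$$-5\sqrt{\frac{\ell_n}{T}}\;\le\;\theta_t(e)-\bar w(e)\;\le\;5\sqrt{\frac{\ell_n}{T}}+\frac{6\ell_n}{\varepsilon_0T}.$$

If both arms of a mistake are typical, (3) now gives

$$g\le5\sqrt{\frac{\ell_n}{T_e}}+\frac{6\ell_n}{\varepsilon_0T_e}+5\sqrt{\frac{\ell_n}{T_a}}\;\mathbb 1\{a\text{ is open},\ \theta_t(a)<\bar w(a)\}. \tag{5}$$

One of these three terms is at least $g/3$. Put $c=15\sqrt{\ell_n}$ and $b=18\ell_n/\varepsilon_0$. Every mistake then has at least one of four types.

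- **Type 0:** $e$ or $a$ is not typical.
- **Type 1:** $g\le c/\sqrt{T_e}$.
- **Type 2:** $g\le b/T_e$.
- **Type 3:** $g\le c/\sqrt{T_a}$, the arm $a$ is open and typical, and $\theta_t(a)<\bar w(a)$.

With $Q_j$ the total cost of the mistakes of Type $j$, we obtain

$$R_n\le\mathbb E[Q_0+Q_1+Q_2+Q_3]. \tag{6}$$

Appendix A bounds the first three terms for both algorithms and shows that $Q_3=0$ for Algorithm 2. Appendix B bounds $\mathbb E[Q_3]$ for Algorithm 3.

## 5 Conclusions and Future Directions

The regret bounds for `DPUCB-MAT` and `DPTS-MAT` both follow from summing (5) over phases. The proof allows zero and negative gaps, as well as dependence among the weights within a round. It shows where the factor $\min\{K,\log(Kn)\}$ comes from. It does not settle whether that factor is necessary, a question raised by Chandak et al. (2023).

# Appendices

## A Regret Analysis of Algorithm 2

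To define $X_{e,T}$ and $Y_{e,T}$ for every $T$, imagine that all arms are observed in every round after round $n$. Whether an arm is observed in a round is decided before that round's weights are drawn. The successive observations of a fixed arm are therefore i.i.d., and each batch is a fixed block of this sequence. Hoeffding's inequality and the Laplace and Gaussian tail bounds give, for $u\ge0$,

$$\mathbb P\{|X_{e,T}|>u\}\le2\exp(-2u^2),\quad \mathbb P\{|Y_{e,T}|>u\}=\exp(-u),\quad \mathbb P\{|\mathcal N(0,1)|>u\}\le2\exp(-u^2/2). \tag{7}$$

*Proof of Theorem 2.* If $E_+$ is empty there are no mistakes, so assume it is not. The following three bounds hold for both algorithms.

**Bounding $Q_0$.** By (1), an arm has at most $t$ possible phases in round $t$. By (7) and a union bound, it fails to be typical with probability at most

$$t\left(\frac2{(Kt)^6}+\frac1{(Kt)^3}\right)+\frac2{(Kt)^3}\le\frac5{K^3t^2}.$$

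Mistakes cost at most 1 and involve only arms of $E_+\cup A^*$. Summing over these arms and over $t$, and then using $\ell_n\ge\ln2$ and $\Delta_{e,\min}\le1$, we get

$$\mathbb E[Q_0]\le\frac{9(|E_+|+K)}{K^3}\le18|E_+|\le\sum_{e\in E_+}\frac{26\,\ell_n}{\Delta_{e,\min}}.$$

**Bounding $Q_1$.** Fix $e\in E_+$. In phase $T$ it is in at most $2T$ mistakes of Type 1, each of cost at most $c/\sqrt T$. It is in none unless $c/\sqrt T\ge\Delta_{e,\min}$. Since $T$ runs over powers of two, for any $\Delta>0$ we have

$$\sum_{T:\;c/\sqrt T\ge\Delta}2T\cdot\frac c{\sqrt T}\;\le\;2c\cdot\frac{c/\Delta}{1-2^{-1/2}}\;\le\;\frac{7c^2}{\Delta}. \tag{8}$$

Hence $Q_1\le\sum_{e\in E_+}7c^2/\Delta_{e,\min}$.

**Bounding $Q_2$.** Fix $e\in E_+$ and add up the costs of its Type 2 mistakes in two ways.

- *By phase.* Phase $T$ costs at most $2T\cdot b/T=2b$. There are at most $1+\log n\le2\log(Kn)$ phases.
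- *By partner.* Fixing the partner $a$ fixes the cost $g$. These mistakes occur in phases $T\le b/g$, which contain at most $\sum_{T\le b/g}2T\le4b/g$ plays of $e$. So each of the $K$ partners costs at most $4b$.

Hence $Q_2\le4b\,|E_+|\min\{K,\log(Kn)\}$.

Finally, Algorithm 2 has $Z_t(a)=\sqrt{3\ell_t}$, so (4) gives $\theta_t(a)\ge\bar w(a)$ for every typical arm $a$. Thus $Q_3=0$. Substituting the bounds into (6), with $c^2=225\ln(Kn)$ and $b=18K\ln(Kn)/\varepsilon$, proves the theorem. □

## B Regret Analysis of Algorithm 3

*Proof of Theorem 4.* Only $Q_3$ remains. Fix $a=a_k^*$ with $k\in\mathcal K_+$. Let $N_T$ be the number of rounds $t\le n$ in which $a$ is in phase $T$, open and typical. In phase $T$, the arm is in at most $N_T$ mistakes of Type 3, each of cost at most $c/\sqrt T$. It is in none unless $c/\sqrt T\ge\Delta_{\min,k}$. Lemma 2 below gives $\mathbb E[N_T]\le21\cdot2T$, so (8) yields

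$$\mathbb E[Q_3]\le\sum_{k\in\mathcal K_+}\frac{21\cdot7c^2}{\Delta_{\min,k}}=\sum_{k\in\mathcal K_+}O\left(\frac{\ln(Kn)}{\Delta_{\min,k}}\right).$$

Together with (6) and the three bounds of Appendix A, this proves the theorem. □

**Lemma 2.** For every $T$, we have $\mathbb E[N_T]\le21\cdot2T$.

*Proof.* Write $X=X_{a,T}$, and let $\Phi$ be the standard normal distribution function. Let $I_t$ indicate that, in round $t$, the arm $a$ is in phase $T$, is open, and has $Y_{a,T}\ge-3\ell_t$. Then $N_T\le\sum_{t=1}^n I_t$.

If $I_t=1$ and $Z_t(a)\ge-X$, then $\theta_t(a)\ge\bar w(a)$ by (4), so the open arm $a$ is played. By (1),

$$\sum_{t=1}^nI_t\,\mathbb 1\{Z_t(a)\ge-X\}\le2T. \tag{9}$$

Condition on everything before round $t$ and on the samples $Z_t(e)$ for $e\ne a$. This determines $I_t$, and it determines $X$ when $I_t=1$. The sample $Z_t(a)$ remains standard normal, so when $I_t=1$ the event $Z_t(a)\ge-X$ has conditional probability $\Phi(X)$. Dividing (9) by $\Phi(X)$ and taking expectations therefore gives

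$$\sum_{t=1}^n\mathbb E[I_t]\le2T\cdot\mathbb E\left[\frac1{\Phi(X)}\right].$$

For any real $x$, integrating the normal density over $[x-1,x]$ and using $(|x|+1)^2/2\le x^2+1$ gives

$$\Phi(x)\ge\frac{\exp(-x^2-1)}{\sqrt{2\pi}}\ge\frac{\exp(-x^2)}7.$$

By (7), $\mathbb P\{\exp(X^2)>v\}\le2/v^2$ for $v\ge1$. Hence

$$\mathbb E\left[\frac1{\Phi(X)}\right]\le7\,\mathbb E[\exp(X^2)]\le7\left(1+\int_1^\infty\frac{2\,dv}{v^2}\right)=21.\qquad\square$$
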